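# Local Modes of the Order Posterior for Sparse Context-Specific Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CSlearn algorithm of Rios, Markham and Solus estimates a CStree with a Gibbs sampler that relocates one variable of an ordering at a time, under a bound $\beta$ on the size of contexts. We ask whether a large sample can trap this sampler. We first show that from any ordering able to represent the data-generating distribution, at most $p-1$ relocations reach the true ordering without ever raising the model dimension. For directed acyclic graphs such guarantees are derived from Meek's conjecture, which we show to be false for CStrees on five binary variables. We then determine the effect of the sparsity bound. For $\beta=1$, or with no bound, the mixing time stays bounded as the sample size $n$ grows. For every $\beta\ge2$ it can be exponential in $n$, even for an open set of distributions from a graph with at most two parents per node. The same holds for classical order-based sampling with any fixed bound on the in-degree. Allowing a single additional staging per level removes all traps.

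*Keywords:* structure learning, CStree, context-specific graphical model, order-based Markov chain Monte Carlo, Meek's conjecture.

## 1. Introduction

This paper concerns the search step in structure learning for categorical variables $\mathbf X=(X_1,\dots,X_p)$. A CStree orders the variables and imposes relations
$$X_i\perp\!\!\!\perp \mathbf X_{L\setminus S}\mid \mathbf X_S=\mathbf x_S, \tag{1}$$
where $L$ is the set of predecessors of $i$ and $S\subseteq L$. Directed acyclic graphs (DAGs) give the special case in which $S$ does not depend on the outcome.

Rios, Markham and Solus (2024) learn CStrees by sampling from the posterior distribution of the ordering. Their sampler repeatedly removes one variable and reinserts it elsewhere. To make orderings cheap to score, they require $|S|\le\beta$, with $\beta=2$ by default. The sampler has the correct stationary distribution. However, the posterior sharpens as data accumulate, and a misleading ordering may become very hard to leave.

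**Example 1.** A study records a patient's clinic $z\in\{0,\dots,r\}$, where $r\ge1$, and four binary variables: an exposure $y$, an infection $h$, a symptom $v$ and a treatment $a$. Clinic $0$ has a laboratory and treats according to the infection. The other clinics treat according to the symptom, and in their districts the exposure is harmless. Each clinic has its own parameters, and the graphs are
$$G_0:\ a\leftarrow h\to v\leftarrow y\quad(z=0),\qquad G_1:\ h\to v\to a,\ \ y\text{ isolated}\quad(z\ge1).$$
For $r=4$, the true ordering $zyhva$ needs $36$ parameters and the ordering $zyavh$ needs $42$. We will see that any route from the second to the first by swaps of adjacent variables visits an ordering that needs at least $43$. Yet a single relocation of $a$ already lowers the count.

We ask whether the relocation sampler always has such a way out. That is, does a number of iterations independent of the sample size always suffice? The answer has three parts.

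1. The move itself creates no traps (Theorem 1). The mixing time is bounded in $n$ when there is no sparsity bound, when $\beta=1$, and when the sparse stagings are supplemented by the saturated one (Theorem 2).
2. The usual explanation of such a fact is unavailable. Meek's conjecture fails for CStrees, and adjacent swaps do get trapped (Theorem 3).
3. Every bound $\beta\ge2$ can create traps that hold the sampler for $e^{cn}$ steps (Theorem 4). This happens with a $2$-sparse truth, however generous $\beta$ is. For the default $\beta=2$, twelve binary variables suffice.

All proofs are in the Supplement.

## 2. Connections to Related Work

CStrees were introduced by Duarte and Solus (2021). Sampling over orderings goes back to Friedman and Koller (2003), and CSlearn takes its move from Kuipers, Suter and Moffa (2022). We know of no previous analysis of local search over CStrees.

For DAGs, the theory rests on two theorems of Chickering (1995, 2002). The first connects Markov equivalent DAGs by covered edge reversals. The second, conjectured by Meek (1997), connects nested DAG models by covered reversals and edge additions. They underlie the consistency of greedy equivalence search and of the permutation searches of Solus, Wang and Uhler (2021) and Lam, Andrews and Ramsey (2022).

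The closest result to Theorem 1 is due to Chang and Taskin (2026). In a Gaussian DAG setting, they use Chickering's sequences to obtain relocation paths along which the score does not decrease. Theorem 3 shows that this route is closed for CStrees. We borrow from Chickering's proof the idea of treating a sink of the smaller model first, and replace the graph transformations by a dimension count.

Degree bounds are known to complicate local search. The rapid mixing theorem of Zhou and Chang (2023) and the consistency theorem of Chang, Cai and Zhou (2024) assume a bound large enough for the minimal I-MAP of the truth under *every* ordering. Theorem 4 shows that, for the relocation sampler, no bound depending only on the true in-degree can replace such an assumption. Chickering, Heckerman and Meek (2004) proved that large-sample learning with bounded in-degree is NP-hard, using distributions with hidden and selection variables. Our distributions are faithful to a DAG inside the search space. Our argument for $\beta=1$ adapts the exchange argument behind the method of Chow and Liu (1968).

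## 3. Models

Let $X_i$ take values in $\{0,\dots,d_i-1\}$, with $d_i\ge2$. A *context* is a partial outcome $\mathbf x_S$, and its size is $|S|$. A *staging on* $L\subseteq[p]$ is a set of contexts $\mathbf x_S$ with $S\subseteq L$, called *stages*, such that every outcome extends exactly one of them. It is *$\beta$-sparse* if all its contexts have size at most $\beta$. The *saturated* staging on $L$ consists of all outcomes $\mathbf x_L$.

A *CStree* $\mathcal T=(\pi,\mathbf s)$ consists of an ordering $\pi$ and, for each variable $i$, a staging $\mathbf s_i$ on the predecessors of $i$. Its model $\mathcal M(\mathcal T)$ is the set of positive distributions satisfying (1) for all $i$ and all $\mathbf x_S\in\mathbf s_i$. Each stage carries one conditional distribution, so
$$\dim\mathcal T=\sum_i(d_i-1)|\mathbf s_i|.$$
Two CStrees are *equivalent* if they have the same model. An ordering is *valid* for $\mathcal T$ if it is the ordering of a CStree equivalent to $\mathcal T$.

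For a staging $\mathbf t$ on $L$ and a variable $a$, the *restriction* $\mathbf t|a$ is obtained by discarding the contexts that set $x_a\ne0$ and erasing $x_a=0$ from the others. It is a staging on $L\setminus\{a\}$.

A *search space* specifies a nonempty set of allowed stagings for each variable and each predecessor set. We require restrictions of allowed stagings to be allowed. The following four choices have this property:

- $\mathcal S_\infty$, all stagings;
- $\mathcal S_\beta$, the $\beta$-sparse stagings, used by CSlearn without its optional first phase;
- $\mathcal D_\beta$, the stagings given by a parent set of size at most $\beta$;
- $\mathcal S_\beta^+$, the $\beta$-sparse stagings together with the saturated one.

Call $P\in\mathcal M(\mathcal T)$ *generic* if every relation of the form (1) that holds for $P$, with any $i$ and $L$, holds throughout $\mathcal M(\mathcal T)$. These are finitely many polynomial conditions, so almost all parameter values give a generic distribution. For generic $P$, the relation $P\in\mathcal M(\mathcal T')$ implies $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$.

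**Assumption 1.** The data $\mathbf D$ are $n$ independent draws from a generic $P\in\mathcal M(\mathcal T)$, where $\mathcal T=(\pi,\mathbf s)$ belongs to the search space.

## 4. Scoring Orderings and the Relocation Sampler

Let $m(\mathcal T')$ be the CS-BDeu marginal likelihood used by CSlearn, which is the BDeu score when $\mathcal T'$ is a DAG. Fix any prior that is positive on the allowed CStrees and does not depend on $n$. The order posterior is
$$\mu(\sigma)\propto\sum_{\mathbf s'}\operatorname{prior}(\sigma,\mathbf s')\,m(\sigma,\mathbf s').$$
The *relocation sampler* picks a variable uniformly at random and reinserts it in one of the $p$ possible positions, with probability proportional to $\mu$. Its mixing time $t_{\rm mix}$ is the number of steps needed to come within total variation distance $1/4$ of $\mu$ from every start. All limits are taken as $n\to\infty$ with $p$ and $P$ fixed.

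For any distribution $Q$, not necessarily positive, define the *loss* of an ordering by
$$\ell_\sigma(Q)=\min_{\mathbf s'}\sum_i\big\{H_Q(X_i\mid \mathbf s'_i)-H_Q(X_i\mid\mathbf X_{L_i})\big\}.$$
Here $L_i$ is the set of predecessors of $i$ in $\sigma$, the minimum is over allowed stagings, and $H_Q(X_i\mid\mathbf s_i')$ is the entropy of $X_i$ given its stage. Each summand is nonnegative, and $\ell_\sigma$ is continuous in $Q$. We say that $\sigma$ *fits* $Q$ if $\ell_\sigma(Q)=0$.

Thus $\sigma$ fits $P$ exactly when some allowed CStree with ordering $\sigma$ contains $P$ in its model. Let $D_\sigma$ be the least dimension of such a CStree. By Lemma 1 below, $D_\sigma\ge\dim\mathcal T$, and a CStree attaining equality is equivalent to $\mathcal T$.

We use the standard expansions of a Dirichlet–multinomial marginal likelihood (Schwarz, 1978; Haughton, 1988). Almost surely, $n^{-1}\log m(\mathcal T')\to-\sum_iH_P(X_i\mid\mathbf s'_i)$. If $P\in\mathcal M(\mathcal T')$, then $\log m(\mathcal T')=\log P(\mathbf D)-\frac12\dim\mathcal T'\log n+O_P(1)$. Under Assumption 1 it follows that
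$$n^{-1}\log\mu(\sigma)\to-\ell_\sigma(P)\quad\text{almost surely}, \tag{2}$$
$$\log\mu(\sigma)=-\tfrac12(D_\sigma-\dim\mathcal T)\log n+O_P(1)\quad\text{if $\sigma$ fits $P$}. \tag{3}$$
In particular, $\mu$ concentrates on valid orderings.

## 5. When the Sampler Is Trapped

### 5.1. The Relocation Move

**Theorem 1.** *Let $\mathcal T=(\pi,\mathbf s)$ and $\mathcal T'$ be CStrees with $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$. There are CStrees $\mathcal T'=\mathcal T_0,\mathcal T_1,\dots,\mathcal T_{p-1}$, the last with ordering $\pi$, such that consecutive orderings differ by at most one relocation, and*
$$\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T_j),\qquad \dim\mathcal T_j\le\dim\mathcal T_{j-1}\qquad(1\le j<p).$$
*If $\mathcal T$ and $\mathcal T'$ belong to a search space, so does every $\mathcal T_j$.*

So from any fitting ordering there is a path to $\pi$ through fitting orderings, along which $D_\sigma$ never increases. In $\mathcal S_\infty$ and $\mathcal S_\beta^+$ every ordering fits. This, with a separate argument for forests, gives the following guarantee.

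**Theorem 2.** *Suppose Assumption 1 holds and the search space is $\mathcal S_\infty$, $\mathcal S_1$, or $\mathcal S^+_\beta$ for any $\beta$. Then $t_{\rm mix}=O_P(1)$. Moreover, for each $\varepsilon>0$ there is a number $t$, independent of $n$, with the following property. Run the sampler for $t$ steps from any start, take the best ordering visited, and take its best stagings. For all large $n$, the result is equivalent to $\mathcal T$ with probability at least $1-\varepsilon$.*

### 5.2. Meek's Conjecture

For CStrees, adding an edge corresponds to refining a staging. A weak form of Meek's conjecture would therefore read as follows.

> **(M)** If $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$, then $\mathcal T'$ can be reached from $\mathcal T$ by steps that either pass to an equivalent CStree, or keep the ordering and refine the stagings.

**Theorem 3.** *Let $\mathcal T$ be the CStree of Example 1.*

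*(a) For every $r\ge1$ there is a CStree $\mathcal T'$ for which (M) fails. In particular, (M) fails on five binary variables.*

*(b) Let $r\ge4$, and suppose Assumption 1 holds with search space $\mathcal S_\infty$. Every Markov chain that has stationary distribution $\mu$ and moves by swapping adjacent variables satisfies $\sqrt n/t_{\rm mix}=O_P(1)$.*

**Remark 1.** Chickering's first theorem does have an analogue: valid orderings are connected by adjacent swaps (Corollary 1). Theorem 1 is compatible with Theorem 3 because the models $\mathcal M(\mathcal T_j)$ need not be nested. Only their dimensions are monotone.

### 5.3. The Sparsity Bound

In $\mathcal S_\beta$ some orderings may not fit, and Theorem 1 says nothing about them. They can form traps.

**Theorem 4.** *Let the search space be $\mathcal S_\beta$ or $\mathcal D_\beta$, and suppose that either*

*(a) $\beta=2$ and there are $12$ binary variables, or*

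*(b) $\beta\ge2$ and there are $(\beta+2)(4\beta+2)^2$ variables with $q$ states each, where $q$ is a sufficiently large prime.*

*Then there are a DAG $\mathcal T$ with at most two parents per node, a nonempty open subset $\mathcal U$ of $\mathcal M(\mathcal T)$, a nonempty set $\mathcal A$ of orderings, and $c>0$, such that the following holds for every generic $P\in\mathcal U$. No ordering in $\mathcal A$ fits $P$. Almost surely, for all large $n$, the sampler leaves $\mathcal A$ with probability at most $e^{-cn}$ per step, and $t_{\rm mix}\ge e^{cn}/2$.*

A run confined to $\mathcal A$ returns a model that does not even contain $P$.

**Remark 2.** Rios, Markham and Solus suggest extending their method to $\beta\le10$. By part (b), no fixed increase of $\beta$ rules out traps, whereas passing to $\mathcal S_\beta^+$ does. The saturated staging is cheap to score, because unobserved contexts contribute a factor $1$ and so at most $n$ factors remain.

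## 6. Discussion

Among the spaces $\mathcal S_\beta$ with $1\le\beta\le\infty$, exactly $\mathcal S_1$ and $\mathcal S_\infty$ give a mixing time bounded in $n$ for every number of variables and every distribution satisfying Assumption 1. Like the classical consistency results for greedy search, this is a large-sample statement. The constants in Theorem 2 grow very quickly with $p$, and the saturated staging may need a very large sample to be useful.

Theorem 4(b) survives when the first phase of CSlearn supplies the true skeleton (Remark 3). We have not analyzed the variant that also fixes edge directions from an essential graph.

Three further questions remain. The smallest $\beta$ that excludes traps for all $2$-sparse truths on $p$ variables lies between order $p^{1/3}$ and $p-1$, and we do not know its growth rate. We do not know whether Theorem 4(b) holds with binary variables. Finally, our counterexample to (M) uses contexts of size four, so (M) could still hold between $2$-sparse CStrees.

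## References

- Chang, H., Cai, J. and Zhou, Q. (2024). Order-based structure learning without score equivalence. *Biometrika* 111. arXiv:2202.05150.
- Chang, H. and Taskin, F. (2026). Leveraging heterogeneity for identifiability: Bayesian order-based learning of multiple DAGs. arXiv:2605.15639.
- Chickering, D. M. (1995). A transformational characterization of equivalent Bayesian network structures. *Proc. UAI*.
- Chickering, D. M. (2002). Optimal structure identification with greedy search. *J. Mach. Learn. Res.* 3.
- Chickering, D. M., Heckerman, D. and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *J. Mach. Learn. Res.* 5.
- Chow, C. K. and Liu, C. N. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory* 14.
- Duarte, E. and Solus, L. (2021). Representation of context-specific causal models with observational and interventional data. arXiv:2101.09271.
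- Friedman, N. and Koller, D. (2003). Being Bayesian about network structure. *Mach. Learn.* 50.
- Haughton, D. (1988). On the choice of a model to fit data from an exponential family. *Ann. Statist.* 16.
- Kuipers, J., Suter, P. and Moffa, G. (2022). Efficient sampling and structure learning of Bayesian networks. *J. Comput. Graph. Statist.* 31.
- Lam, W.-Y., Andrews, B. and Ramsey, J. (2022). Greedy relaxations of the sparsest permutation algorithm. *Proc. UAI*.
- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *Proc. UAI*.
- Meek, C. (1997). *Graphical Models: Selecting Causal and Statistical Models*. PhD thesis, Carnegie Mellon University.
- Rios, F. L., Markham, A. and Solus, L. (2024). Scalable structure learning for sparse context-specific systems. arXiv:2402.07762.
- Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* 6.
- Solus, L., Wang, Y. and Uhler, C. (2021). Consistency guarantees for greedy permutation-based causal inference algorithms. *Biometrika* 108.
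- Zhou, Q. and Chang, H. (2023). Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Ann. Statist.* 51. arXiv:2101.04084.

---

# Supplement

Sections A, B, C and D prove Theorems 1, 2, 3 and 4, respectively. We use freely that a conditional independence holds throughout a discrete DAG model exactly when it is a d-separation (Meek, 1995).

## A. Relocating One Variable

For a CStree $\mathcal T=(\pi,\mathbf s)$, let $V_i(\mathcal T)$ be the span of the functions $\mathbf x\mapsto 1_c(\mathbf x)\psi(x_i)$. Here $1_c$ is the indicator of a stage $c\in\mathbf s_i$, and $\psi$ sums to zero over the states of $X_i$. Put $V(\mathcal T)=\sum_iV_i(\mathcal T)$.

**Lemma 1.** *This sum is direct and has dimension $\dim\mathcal T$. If $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$, then $V(\mathcal T)\subseteq V(\mathcal T')$. If also $\dim\mathcal T=\dim\mathcal T'$, the two models are equal.*

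*Proof.* If $j$ precedes $i$, summing over $x_i$ shows that $V_j$ is orthogonal to $V_i$. Stages are disjoint, so $\dim V_i=(d_i-1)|\mathbf s_i|$.

The map from stage parameters to distributions has a smooth left inverse on the open simplex, given by conditional probabilities. Hence $\mathcal M(\mathcal T)$ is a connected embedded manifold, and by (1) it is closed in the open simplex. Differentiating the product of the stage probabilities shows that its tangent space at the uniform distribution is $V(\mathcal T)$. This gives the inclusion. If the dimensions agree, $\mathcal M(\mathcal T)$ is both open and closed in $\mathcal M(\mathcal T')$. ∎

**Lemma 2.** *Let $\mathcal T=(\pi,\mathbf s)$ and $\mathcal T'=(\sigma,\mathbf s')$ satisfy $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$, and let $a$ be last in $\pi$. Define $\mathcal T''$ by moving $a$ to the end of $\sigma$ and setting*
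$$\mathbf s''_a=\mathbf s_a,\qquad \mathbf s''_i=\mathbf s'_i|a\quad(i\neq a).$$
*Then $\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T'')$ and $\dim\mathcal T''\le\dim\mathcal T'$.*

*Proof.* Let $P\in\mathcal M(\mathcal T)$, and let $\tilde P$ be obtained by replacing $X_a$ with an independent uniform variable. Since $a$ is last in $\pi$, we have $\tilde P\in\mathcal M(\mathcal T)\subseteq\mathcal M(\mathcal T')$.

For $i\ne a$, the law of $X_i$ given its $\sigma$-predecessors under $\tilde P$ is constant on the stages of $\mathbf s'_i$. It does not depend on $x_a$, and it equals the law under $P$ of $X_i$ given its predecessors other than $a$. Setting $x_a=0$ shows that the latter is constant on the stages of $\mathbf s_i'|a$. The law under $P$ of $X_a$ given all other variables is constant on the stages of $\mathbf s_a$. Thus $P\in\mathcal M(\mathcal T'')$.

Now let $E$ be the linear map on $V(\mathcal T')$ that averages over $x_a$. By Lemma 1, the space $V_a(\mathcal T'')=V_a(\mathcal T)$ lies in $V(\mathcal T')$, and $E$ annihilates it. For $i\neq a$ and $c\in\mathbf s_i'$, the function $E\{1_c\psi(x_i)\}$ is a positive multiple of $1_{c'}\psi(x_i)$, where $c'$ is $c$ with any entry for $a$ erased. So the image of $E$ contains $V_i(\mathcal T'')$ for every $i\ne a$. Therefore
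$$\dim\mathcal T'=\dim\ker E+\dim\operatorname{im}E\ \ge\ \dim V_a(\mathcal T'')+\sum_{i\ne a}\dim V_i(\mathcal T'')=\dim\mathcal T''.\qquad∎$$

Truncating a CStree to an initial segment of its ordering gives a CStree whose model is the set of marginals on that segment.

*Proof of Theorem 1.* Suppose $\mathcal T_j$ agrees with $\mathcal T$ in its last $j$ variables and their stagings. Truncate both to the first $p-j$ variables. The truncated models are nested, so Lemma 2 applies to them. Appending the last $j$ variables again gives $\mathcal T_{j+1}$.

Each new staging is either a restriction of an old one, or a staging of $\mathcal T$ on its original predecessor set. So the sequence stays in the search space. ∎

If $\mathcal T'$ is equivalent to $\mathcal T$, then by Lemma 1 so is every $\mathcal T_j$.

**Corollary 1.** *Any two orderings valid for a CStree are connected by adjacent swaps through valid orderings.*

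*Proof.* Let $(\pi,\mathbf s)$ and $(\sigma,\mathbf s')$ be equivalent, and let $a$ be last in $\pi$. If $a$ is also last in $\sigma$, truncate and use induction on $p$. Otherwise let $v$ be the successor of $a$ in $\sigma$, and let $R$ be the initial segment of $\sigma$ ending at $v$.

Run the construction of Theorem 1 from $\pi$ towards $\sigma$ until the variables outside $R$ are in place. This shows that $\pi|_R$ and $\sigma|_R$ are orderings of equivalent CStrees on $R$. Since $a$ is last in $\pi|_R$, Lemmas 1 and 2 allow us to move $a$ to the end of $\sigma|_R$ without changing the model. So swapping $a$ and $v$ in $\sigma$ gives a valid ordering. Repeat until $a$ is last. ∎

## B. Bounded Mixing Times

The Gibbs sampler need not follow a prescribed path, since it may find a much better position for the variable being moved. The next lemma shows that this does no harm.

**Lemma 3.** *Let $K\ge1$. Suppose that from every ordering there is a relocation path to $\pi$ on which no step lowers $\mu$ by more than a factor $K$. Put $N=p!$ and $\eta=K^{-N}p^{-2}$. Then from any start, the sampler is at $\pi$ after $N^2$ steps with probability at least $\eta^{N^2}$.*

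*Proof.* We may take the paths to be simple, and hence shorter than $N$. Start at $\sigma_0$ and try to follow its path, all of whose orderings have mass at least $K^{-N}\mu(\sigma_0)$. At each step, consider the $p$ positions of the variable that the path moves.

If none of them has mass above $\mu(\sigma_0)$, the planned step has probability at least $\eta$. Otherwise move to the best position, which has probability at least $p^{-2}$, and begin a new attempt from there.

The starting masses strictly increase, so there are at most $N$ attempts. We thus reach $\pi$ within $N^2$ steps, each of probability at least $\eta$. Finally, $\mu(\pi)\ge K^{-N}\max\mu$, so the sampler stays at $\pi$ with probability at least $\eta$ per step. ∎

By Doeblin's criterion, $t_{\rm mix}$ is then bounded in terms of $p$ and $K$.

**Lemma 4.** *Under Assumption 1 with search space $\mathcal S_1$, the hypothesis of Lemma 3 holds for a constant $K$ with probability tending to one.*

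*Proof.* A $1$-sparse CStree is a forest oriented away from its roots. Its score depends only on the undirected forest $F$, and
$$\log m(F)=\log m(\emptyset)+\sum_{uv\in F}w_{uv}.$$
Here $w_{uv}/n$ tends to the mutual information $I(X_u;X_v)$, and $w_{uv}\to-\infty$ in probability if $X_u$ and $X_v$ are independent.

Let $F^*$ be the true forest. If $y$ is interior to the $F^*$-path from $u$ to $v$, genericity gives $I(X_u;X_y)-I(X_u;X_v)=I(X_u;X_y\mid X_v)>0$. So, with probability tending to one:

- $w_{uv}>0$ when $u,v$ lie in the same tree of $F^*$, and $w_{uv}<0$ otherwise;
- $w_{uy},w_{vy}>w_{uv}$ whenever $y$ is interior to the $F^*$-path from $u$ to $v$.

Call an ordering *compatible* with $F$ if each vertex has at most one earlier $F$-neighbor. We claim that for $F\neq F^*$, some ordering is compatible with both $F$ and a forest of higher score.

If an edge of $F$ joins different trees of $F^*$, delete it. If $F\subsetneq F^*$, add a missing edge $uv$ of $F^*$, and order the $F$-component of $v$ last, starting from $v$.

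In the remaining case, some edge $uv\in F$ has an interior vertex $y$ on its $F^*$-path. Let $F_u$ and $F_v$ be the components of $u$ and $v$ in $F-uv$. By symmetry assume $y\notin F_u$. Replace $uv$ by $uy$, and order $F_u$ last, starting from $u$. This proves the claim, and shows that $F^*$ has the highest score.

By Theorem 1 applied to two orientations of $F$, the orderings compatible with $F$ are connected by relocations. From an ordering whose best forest is $F\ne F^*$, walk through such orderings towards the one given by the claim. Stop as soon as the best forest improves, and repeat. Once the best forest is $F^*$, walk to $\pi$ in the same way.

The score of the best compatible forest never decreases along this path. It is proportional to $\mu$ up to factors that do not depend on $n$. ∎

*Proof of Theorem 2.* In $\mathcal S_\infty$ and $\mathcal S^+_\beta$, every ordering $\sigma$ fits $P$. Apply the first step of Theorem 1 that changes the ordering to a CStree attaining $D_\sigma$. This lengthens the common suffix with $\pi$ and does not increase $D_\sigma$. Iterating gives a path to $\pi$ on which $D_\sigma$ is nonincreasing.

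By (3), for each $\varepsilon$ there is a $K$ for which the hypothesis of Lemma 3 holds with probability at least $1-\varepsilon/3$ for all large $n$. For $\mathcal S_1$ the same follows from Lemma 4. Hence $t_{\rm mix}=O_P(1)$.

On this event, Lemma 3 gives a number $t$ independent of $n$ such that $\pi$ is visited within $t$ steps with probability at least $1-\varepsilon/3$. By the expansions in Section 4, with probability tending to one every ordering scoring at least as well as $\pi$ fits $P$ and has $D_\sigma=\dim\mathcal T$, and its best stagings contain $P$ and attain this dimension. Lemma 1 finishes the proof. ∎

## C. The Five-Variable Example

We first compute $D_\sigma$ in $\mathcal S_\infty$ for generic $P$ in the model of Example 1. A DAG model is invariant under relabeling the states of a variable. So a relation (1) that holds throughout a DAG model holds for all values of $\mathbf x_S$, and is a d-separation. For a generic distribution in a DAG model, the coarsest stagings for a given ordering are therefore those of the minimal I-MAP.

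In Example 1, every stage of a variable that follows $z$ must fix $z$, because the clinics can be given unrelated product distributions. Hence, when $z$ is first,
$$D_\sigma=r+\dim G_0^\sigma+r\dim G_1^\sigma,$$
where $G^\sigma$ is the minimal I-MAP of $G$ for the ordering of the other four variables. Reading off d-separations gives the following table.

| Ordering after $z$ | $\dim G_0^\sigma$ | $\dim G_1^\sigma$ | $D_\sigma$ |
|---|---|---|---|
| $yhva$ | $1+1+4+2=8$ | $6$ | $7r+8$ |
| $yavh$, $ayvh$ | $1+1+4+8=14$ | $6$ | $7r+14$ |
| $yvah$, $avyh$ | $1+2+4+8=15$ | $6$ | $7r+15$ |
| $yahv$, $ayhv$ | $1+1+2+4=8$ | $8$ | $9r+8$ |

The marginal model on $\{y,z,a\}$ is the DAG model $y\leftarrow z\to a$. So exchanging an initial $z$ with a following $y$ or $a$ leaves $D_\sigma$ unchanged. Placing $z$ after both raises the cost of these three variables from $3r+2$ to $4r+3$. Let
$$\mathcal B=\{zyavh,\ zayvh,\ yzavh,\ azyvh\}.$$
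Then $D_\sigma=7r+14$ on $\mathcal B$, and an adjacent swap leaving $\mathcal B$ is of one of three kinds:

1. it moves $z$ to the third position, giving $D_\sigma=8r+15$;
2. it swaps the third and fourth variables, giving $D_\sigma=7r+15$;
3. it swaps $v$ and $h$, giving $D_\sigma=9r+8$.

*Proof of Theorem 3.* (a) Let $\mathcal T'$ be the CStree with ordering $zyavh$ that contains $P$ and has dimension $7r+14$. Then $\mathcal M(\mathcal T)\subsetneq\mathcal M(\mathcal T')$.

An ordering valid for $\mathcal T'$ has $D_\sigma\le7r+14$, which excludes swaps of the first two kinds. For the third kind, repeat the computation with a generic member of $\mathcal M(\mathcal T')$. The two minimal I-MAPs now have dimensions $14$ and $8$. The total $9r+14$ exceeds $\dim\mathcal T'$, so these orderings are not valid for $\mathcal T'$ either. By Corollary 1, all orderings valid for $\mathcal T'$ lie in $\mathcal B$.

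If (M) held, consider the last step that enlarges the model. It starts from a CStree that contains $P$, has an ordering valid for $\mathcal T'$, and has dimension below $7r+14$. This contradicts $D_\sigma=7r+14$ on $\mathcal B$.

(b) For $r\ge4$, all three kinds of swap increase $D_\sigma$. By stationarity, the probability of a step from $\sigma$ to $\tau$ is at most $\mu(\tau)/\mu(\sigma)$. By (3), the chain leaves $\mathcal B$ with probability $O_P(n^{-1/2})$ per step, while $\mu(\mathcal B)\to0$. ∎

## D. Constructing Traps

### D.1. A Perturbation Argument

It suffices to find one degenerate distribution whose fitting orderings are disconnected.

**Lemma 5.** *Let $\mathcal T=(\pi,\mathbf s)$ belong to the search space, and let $P_0$ lie in the closure of $\mathcal M(\mathcal T)$. Suppose the set $Z$ of orderings that fit $P_0$ has a connected component $\mathcal A$, under relocations, that does not contain $\pi$. Then the conclusions of Theorem 4 hold for all generic $P\in\mathcal M(\mathcal T)$ near $P_0$.*

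*Proof.* Let $3\gamma$ be the least positive value of $\ell_\sigma(P_0)$. For $P$ near $P_0$, we have $\ell_\sigma(P)<\gamma$ on $Z$ and $\ell_\sigma(P)>2\gamma$ off $Z$.

Every ordering that fits $P$ therefore lies in $Z$. By Theorem 1 it is connected to $\pi$ through such orderings, so it is not in $\mathcal A$. By (2), $\mu(\mathcal A)\to0$.

A step from $\sigma\in\mathcal A$ to $\tau\notin\mathcal A$ lands outside $Z$, and has probability at most $\mu(\tau)/\mu(\sigma)$. By (2), the total probability of such steps is eventually below $e^{-\gamma n/2}$. A run started in $\mathcal A$ then remains there for $e^{\gamma n/2}/2$ steps with probability at least $1/2$. ∎

In both constructions below we give two orderings that fit $P_0$ in $\mathcal D_2$, and show that no path of orderings fitting $P_0$ in $\mathcal S_\beta$ connects them. This covers both search spaces in Theorem 4.

### D.2. Twelve Binary Variables

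*Proof of Theorem 4(a).* Work over $\mathbb F_2$, with indices modulo $6$. The variables are $h_1,\dots,h_6$ and $s_i=h_i+h_{i+1}$, viewed as linear forms in $h$. Put
$$\xi=h_1+\dots+h_6=s_1+s_3+s_5=s_2+s_4+s_6.$$
Under $P_0$, let $\xi=1$ with probability $1/4$, and let $h$ be uniform given $\xi$. Any linearly independent forms whose span omits $\xi$ are then uniform, independent of each other, and independent of $\xi$. Consider
$$\pi=(s_1,s_3,s_5,h_1,h_3,h_5,h_2,h_4,h_6,s_2,s_4,s_6).$$
Let $\mathcal T$ be the DAG in which $s_5$ has parents $s_1,s_3$, and, for even $i$, $h_i$ has parents $h_{i-1},s_{i-1}$ and $s_i$ has parents $h_i,h_{i+1}$. Then $P_0$ factorizes according to $\mathcal T$. Adding $1$ to every index gives a second ordering that fits $P_0$ in $\mathcal D_2$, and it ends in $s_1$.

Let $\sigma$ be any ordering that fits $P_0$ in $\mathcal S_2$. We show two facts.

*The last variable of $\sigma$ is some $s_i$.* Exactly six variables lie in the span of their predecessors. Each is determined by a context of size at most two and positive probability, so it is the last variable of a linear relation with at most three terms. The only such relations are the six triples $\{s_i,h_i,h_{i+1}\}$, since a sum of two or more of these has at least four terms. The six triples therefore have distinct last variables. Each $h_i$ lies in two triples, so it cannot be last in $\sigma$.

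*The last two variables are not $s_i,s_j$ with $i,j$ of opposite parity.* Let $v$ be the first variable at which $\xi$ enters the span. Given its predecessors, $X_v$ has the entropy of $\xi$, so it is not uniform. Hence it is nonuniform given some context of size at most two. This forces $\xi$ to be a sum of at most three variables, none later than $v$. Each variable involves at most two of the $h_i$, so these are $s_1,s_3,s_5$ or $s_2,s_4,s_6$. If $\sigma$ ended in $s_i,s_j$ of opposite parity, its first ten variables would span $\xi$ but contain neither triple, a contradiction.

If a relocation changes the last variable from $s_i$ to $s_j$, then one of the two orderings ends with both. So the parity of the last index is constant on each component of fitting orderings. Lemma 5 applies. ∎

### D.3. An Arbitrary Bound

We arrange several bases of a vector space in a ring, each computed from the previous one by gates with two inputs. Any one of the bases can serve as the roots of a DAG. We show that short linear relations cannot move the roots from one basis to another.

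Put $k=4\beta+2$. For $l\in\mathbb Z/(\beta+2)$, let *layer* $l$ consist of $k$ linear forms $x^l_1,\dots,x^l_k$ in $k$ unknowns. All their coefficients are independent indeterminates over $\mathbb Q$. Write $x_j^{l+1}=\sum_i m^l_{ji}x^l_i$. With further indeterminates $\rho^l_{ji}$, define
$$y^l_{ji}=\rho^l_{ji}\sum_{i'\le i}m^l_{ji'}x^l_{i'}\quad(1\le i<k),\qquad y^l_{jk}=x^{l+1}_j.$$
Our variables are the $(\beta+2)k^2$ forms $y^l_{ji}$. Those with a given $l$ form *block* $l$, and those with given $l$ and $j$ form a *chain*. They satisfy the relations
$$y^l_{ji}=\alpha^l_{ji}\,y^l_{j,i-1}+\kappa^l_{ji}\,x^l_i, \tag{4}$$
where the first term is absent for $i=1$. We call (4) a *gate*, with *output* $y^l_{ji}$ and *owner* $x_i^l$.

Setting $\rho^l_{jk}=1$, we have $\alpha^l_{ji}=\rho^l_{ji}/\rho^l_{j,i-1}$ and $\kappa^l_{ji}=\rho^l_{ji}m^l_{ji}$, which is a birational change of coordinates. If any one block is omitted, the remaining matrices $(m^l_{ji})$ have algebraically independent entries. Hence the coefficients $\alpha,\kappa$ of the remaining blocks are algebraically independent.

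We regard relations as vectors in the space with one coordinate per variable. For a set $I$ of layer variables, let $\mathcal R_I$ be the span of the gates owned by members of $I$. Call $I$ *proper* if it contains no whole layer.

**Lemma 6.** *If $I$ is proper, all the layer variables are linearly independent modulo $\mathcal R_I$.*

*Proof.* Assign arbitrary values to the layer variables. In block $l$, choose $i$ with $x_i^l\notin I$. Solve each chain forwards for the positions before $i$, and backwards from its end for the positions from $i$ on. This satisfies every gate owned by $I$. ∎

**Lemma 7.** *Let $Y$ be a minimal linearly dependent set of variables with $|Y|\le\beta+1$. There is a set $I$ of at most $\beta$ layer variables such that the relation on $Y$ lies in $\mathcal R_I$, and every member of $I$ is a linear combination of $Y$ modulo $\mathcal R_I$.*

*Proof.* Some block is disjoint from $Y$. Delete its gates and its non-layer variables. The remaining gates compute the remaining variables acyclically from one layer, so they form a basis of the relations among these variables. Expand the relation on $Y$ in this basis. Let $N$ be the set of gates with nonzero coefficient, let $I$ be the set of their owners, and let $U$ be the set of variables outside $Y$ that occur in $N$.

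Consider the matrix of the gates $N$ restricted to the columns $U$. The relation on $Y$ is unique up to scale, so the rows of this matrix are minimally dependent and its rank is $|N|-1$.

The rows cannot be matched to distinct columns through nonzero entries. Indeed, different matchings contribute different monomials in $\alpha,\kappa$ to a maximal minor, which would then be nonzero. By Hall's theorem, some set of rows meets fewer columns than it has members. That set is dependent, so it is all of $N$. Hence $|U|=|N|-1$, and the matrix has full column rank. Every variable occurring in $N$ is therefore a linear combination of $Y$ modulo $\mathcal R_I$.

It remains to bound $|I|$. In total $|N|-1+|Y|$ variables occur in $N$, and $|N|$ of them are outputs of gates in $N$. Call the other $|Y|-1\le\beta$ *inputs*.

Each member of $I$ is the end of its own chain. Starting from it, walk back along that chain until reaching an input. This succeeds unless $N$ contains all $k$ gates of the chain, and different chains give different inputs.

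If $N$ contained a whole chain, take one in the earliest possible block $l$ of the acyclic system. Then all of layer $l$ lies in $I$, and the walk succeeds for each of its $k$ members. This gives $k\le\beta$, which is false. So the walk always succeeds, and $|I|\le\beta$. ∎

Call a set $B$ of $k$ variables *generating* if the other variables can be listed so that each lies in the span of at most $\beta$ variables that are in $B$ or earlier in the list.

**Lemma 8.** *Each generating set can be assigned a layer, its type, so that layer $l$ has type $l$, and generating sets $B,B'$ with $|B\cup B'|\le k+1$ have the same type.*

*Proof.* Fix a list for $B$. Each listed variable lies in a minimal dependent set of size at most $\beta+1$ whose other members are in $B$ or listed earlier. Apply Lemma 7 to these sets, and let $I_t$ be the union of the first $t$ sets $I$ obtained. Each step adds at most $\beta$ elements. By induction, the first $t$ listed variables and all members of $I_t$ are linear combinations of $B$ modulo $\mathcal R_{I_t}$.

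By Lemma 6, $|I_t|\le k$ while $I_t$ is proper. The final $I_t$ is not proper, since otherwise $B$ would span more than $k$ independent layer variables. So the last proper $I_t$ has at least $k-\beta$ members in one layer $l$, and at most $\beta$ elsewhere. Define the type of $B$ to be $l$. If $B$ is itself a layer, Lemma 6 forces $I_t\subseteq B$ while $I_t$ is proper, so the type is that layer.

Let $J$ be the first $I_t$ with at least $2\beta+2$ members in layer $l$. Since $k-\beta\ge2\beta+2$, it occurs no later than the last proper $I_t$. So $J$ has at most $3\beta+1$ members in layer $l$, and at most $\beta$ elsewhere.

Suppose $B'$ has a different type, and define $J'$ likewise. Then $J\cup J'$ has at most $4\beta+1<k$ members in each layer, so it is proper. It has at least $4\beta+4=k+2$ members, all of which are linear combinations of $B\cup B'$ modulo $\mathcal R_{J\cup J'}$. By Lemma 6, $|B\cup B'|\ge k+2$. ∎

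*Proof of Theorem 4(b).* Lemma 8 depends only on which sets of variables are linearly dependent. Substitute integers for the indeterminates so that no denominator and no nonzero minor vanishes, and reduce modulo a large prime $q$. The dependent sets are unchanged. Let $P_0$ be the joint law of the resulting forms at a uniform point of $\mathbb F_q^k$.

Let $\sigma_l$ list layer $l$ first, followed by the other variables in the order in which the gates compute them around the ring. The first $k$ variables are independent, and each later one is a function of at most two predecessors. So $\sigma_l$ fits $P_0$ in $\mathcal D_2$. Let $\mathcal T$ be the corresponding DAG for $\pi=\sigma_0$.

For any ordering $\sigma$, let $B(\sigma)$ be the set of the $k$ variables that are not in the span of their predecessors. Suppose $\sigma$ fits $P_0$ in $\mathcal S_\beta$. Then every other variable is determined by a context of size at most $\beta$ and positive probability. It lies in the span of the variables of that context, since otherwise it would be uniform given the context. So $B(\sigma)$ is generating.

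Suppose $\sigma$ and $\sigma'$ differ by relocating $a$. Deleting $a$ from either gives the same sequence. Let $B_0$ consist of the members of that sequence not spanned by their predecessors. Both $B(\sigma)$ and $B(\sigma')$ lie in $B_0\cup\{a\}$, which has at most $k+1$ elements.

By Lemma 8, the type of $B(\sigma)$ is constant on each component of fitting orderings. Thus $\sigma_0$ and $\sigma_1$ lie in different components, and Lemma 5 applies. ∎

**Remark 3.** With $2k$ more variables, the trap persists when contexts may use only neighbors in the true skeleton. For each $j$, add a copy of each of the two variables on the right side of the gate with output $x_j^0$. In $\mathcal T$, give each copy two parents, its original and $x^0_j$. Inserting the two copies just before $x_j^0$ in $\sigma_1$ gives an ordering that fits $P_0$ using only edges of the skeleton of $\mathcal T$. The type argument is unchanged after identifying copies with their originals. The smaller search space is closed under restriction, so Lemma 5 still applies.
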